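# Beyond FAVOR#: The Optimal Shifted Log-Variance of Positive Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

FAVOR# approximates the softmax kernel with *dense-exponential random features* (DERFs), tuned to minimize the *shifted log-variance* objective. We determine how small this objective can be over all positive random features. Let $\mathbf S$ be the diagonal matrix of singular values of $\Sigma_1^{1/2}\Sigma_2^{1/2}$, where $\Sigma_1,\Sigma_2$ are the covariances of queries and keys in $\mathbb R^d$, and let $J=\frac12\log\det(\mathbf I+2\mathbf S)$. For every dataset, we construct nonnegative features, exactly unbiased on all of $\mathbb R^d\times\mathbb R^d$, whose objective exceeds its zero-variance value by at most $(1+\varepsilon)J+\tilde O_\varepsilon(d^{2/3})$. On Gaussian data the error term is $\tilde O_\varepsilon(\sqrt d)$, and we prove that no positive features go below $J$. We also find the optimum over all DERFs, and it has a strictly larger leading term. FAVOR# can therefore be improved by a factor exponential in $d$. On Gaussian data, the geometric mean of its relative second moment can be reduced to essentially its square root in a wide range of scales, and never below that. Without positivity, the leading term disappears altogether.

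## 1. Introduction

Random features (RFs) express a kernel as the expectation of a rank-one function, so that a kernel matrix can be applied approximately in linear time (Rahimi & Recht, 2007). In attention the estimate also appears in a denominator, which makes negative values harmful. This led to the *positive random features* (PosRFs) of FAVOR+ (Choromanski et al., 2021) and to their one-parameter extension in FAVOR++ (Likhosherstov et al., 2022).

Likhosherstov et al. (2023) showed that FAVOR++ minimizes an explicit objective, the shifted log-variance. They introduced the larger family of DERFs and minimized the objective over several of its subfamilies, obtaining FAVOR#. The objective is defined for arbitrary RFs, so one can ask where this sequence of improvements ends.

Existing optimality results concern other criteria. Sernau et al. (2024) find the importance sampler that minimizes the arithmetic mean of the variance for symmetric features, and Farzam et al. (2026) evaluate it for PosRFs on Gaussian inputs. Otsuka et al. (2026) show that the best worst-case variance on a ball of radius $R$ is of order $e^{2R^2}$. Both criteria can be dominated by rare query–key pairs, so neither gives a lower bound on the shifted log-variance.

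**Contributions:** We find the optimum of the shifted log-variance over all positive RFs, including the leading constant, and show that exponential features do not attain it.

1. We minimize the objective over all DERFs in closed form for centered data (Theorem 3.1). This gives a baseline at least as strong as every variant of FAVOR#.

2. Our main result is a construction of *interpolated lattice random features* (ILRFs), which are exactly unbiased and essentially reach $J=\frac12\log\det(\mathbf I+2\mathbf S)$ on every dataset (Theorem 4.1). When the entries of $\mathbf S$ are of constant order, they beat every DERF by a factor $e^{\Omega(d)}$. A signed variant reaches $o(J)$ (Theorem 4.2).

3. We prove that no positive RFs go below $J$ on Gaussian data, in any dimension. Up to an additive constant, this persists for features fitted arbitrarily to a sufficiently long sample (Theorem 4.3).

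## 2. Prerequisites

### 2.1. Random Features and the Shifted Log-Variance

Write $K(x,y)=\exp(x^\top y)$. *Random features* for a kernel $F$ are a triple $\mathcal T=\langle\nu,f,g\rangle$, where $\nu$ is a probability measure on an arbitrary space and $f,g$ are measurable real functions such that

$$F(x,y)=\mathbb E_{\omega\sim\nu}[f(\omega,x)g(\omega,y)]\qquad\text{for all }x,y .$$

We call $\mathcal T$ *positive* if $f,g\ge0$. Its *second moment* is $M_{\mathcal T}(x,y)=\mathbb E_\nu[f(\omega,x)^2g(\omega,y)^2]$. For $F>0$, put

$$\ell_{\mathcal T}(x,y)=\log\frac{M_{\mathcal T}(x,y)}{F(x,y)^2}=\log\Big(1+\frac{\operatorname{Var}_\nu[f(\omega,x)g(\omega,y)]}{F(x,y)^2}\Big).$$

Let $X\sim P$ and $Y\sim Q$ be independent vectors in $\mathbb R^d$. For RFs of $K$, define

$$\Delta(\mathcal T)=\mathbb E\,\ell_{\mathcal T}(X,Y).$$

If $P$ and $Q$ are uniform on $L$ queries and $L$ keys, then $\Delta(\mathcal T)$ is the shifted log-variance of Likhosherstov et al. (2023) minus its zero-variance value $2\mathbb E X^\top Y$. Thus $e^{\Delta}$ is the geometric mean of the relative second moment. We write $\Delta^+$ for the infimum of $\Delta$ over positive RFs, and $\Delta^\pm$ for the infimum over all RFs.

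Multiplying a kernel by positive functions of $x$ alone and of $y$ alone does not change the attainable $\ell$. All results therefore hold for the Gaussian kernel too.

### 2.2. Balanced Coordinates

Let $P,Q$ have means $\mu_1,\mu_2$ and nonsingular covariances $\Sigma_1,\Sigma_2$. Take a singular value decomposition $\Sigma_1^{1/2}\Sigma_2^{1/2}=\mathbf U\mathbf S\mathbf V^\top$, with $\mathbf S=\operatorname{diag}(s_1,\dots,s_d)$ and $s_1\ge\dots\ge s_d$. Put $\mathbf G=\mathbf S^{1/2}\mathbf U^\top\Sigma_1^{-1/2}$. The substitution

$$x\mapsto \mathbf G(x-\mu_1),\qquad y\mapsto \mathbf G^{-\top}(y-\mu_2)\tag{1}$$

makes both vectors centered with covariance $\mathbf S$. It changes $K$ only by factors of the kind just mentioned, so it preserves $\Delta^+$ and $\Delta^\pm$. Apart from the centering, this is the transformation used in the asymmetric variant of FAVOR#. Define

$$\iota(s)=\tfrac12\log(1+2s),\qquad J=\sum_{l=1}^d\iota(s_l).$$

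### 2.3. Existing Positive Random Features

DERFs use $\omega\sim\mathcal N(0,\mathbf I)$ and the two maps $D\exp(\omega^\top\mathbf A\omega+\omega^\top\mathbf B^{(i)}x+x^\top\mathbf C^{(i)}x)$, $i=1,2$. The admissible parameters and the variance are given in Theorem 4.1 of Likhosherstov et al. (2023), and $\mathbf A$ may be taken diagonal.

We restate that theorem in terms of $\Gamma=(\mathbf I-8\mathbf A)^{-1}=\operatorname{diag}(\gamma_l)$ and $\mathbf T=(\mathbf I-4\mathbf A)^{-1/2}\mathbf B^{(1)}$. Any positive diagonal $\Gamma$ and invertible $\mathbf T$ are admissible, they determine the other parameters, and

$$\ell(x,y)=\sum_l c(\gamma_l)+\|\mathbf Tx+\mathbf T^{-\top}y\|_\Gamma^2,\qquad c(\gamma)=\log\frac{1+\gamma}{2\sqrt\gamma}.\tag{2}$$

Here $\|v\|_\Gamma^2=v^\top\Gamma v$. PosRFs have $\Gamma=\mathbf T=\mathbf I$, so that $\ell=\|x+y\|^2$. The asymmetric and symmetric variants of FAVOR# correspond to scalar $\Gamma$ and to orthogonal $\mathbf T$, respectively.

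## 3. The Limit of Dense-Exponential Random Features

Likhosherstov et al. (2023) leave open the minimization over the whole DERF family. We need its value for comparison. Define

$$\psi(s)=\min_{\gamma>0}\{c(\gamma)+2s\gamma\},\qquad \gamma(s)=\frac{2}{1+4s+\sqrt{(1+4s)^2+16s}} .$$

The minimum is attained at $\gamma(s)$, as in their Lemma A.1. We defer all proofs to Appendix A.

**Theorem 3.1.** *For all $P,Q$, every DERF satisfies $\Delta\ge\sum_l\psi(s_l)$. For centered data, equality holds at $\mathbf T=\mathbf G$ and $\gamma_l=\gamma(s_l)$. Moreover,*

$$\iota(s)<\psi(s)<2\iota(s)\qquad(s>0).$$

*The ratio $\psi/\iota$ tends to $2$ as $s\to0$, and the difference $\psi-\iota$ increases to $\frac12\log(e/2)$ as $s\to\infty$.*

Centering is free by (1). We therefore take $\Delta^{\rm DE}=\sum_l\psi(s_l)$ as the baseline for all data.

## 4. Interpolated Lattice Random Features (ILRFs)

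### 4.1. Positive ILRFs

Put $R_d=\sqrt d\,\log^3d$ if $P$ and $Q$ are Gaussian, and $R_d=d^{2/3}\log^2d$ otherwise.

**Theorem 4.1.** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. For all $d\ge2$ and all $P,Q$, there are positive RFs $\mathcal T$ for $K$ on $\mathbb R^d\times\mathbb R^d$ such that*

$$\Delta(\mathcal T)\le(1+\varepsilon)J+C_\varepsilon R_d .$$

*They are specified by the means and covariances of the data and by two offset vectors in $[0,1)^d$. The bound holds on average over uniformly random offsets.*

The starting point is that the second moment of an exponential feature comes from values of $\omega$ which contribute almost nothing to its mean. Discarding them lowers the variance exponentially, as is familiar in importance sampling (Ionides, 2008; Chatterjee & Diaconis, 2018). The difficulty is to remove the resulting bias at every pair without restoring the variance or losing positivity. ILRFs do this in four steps.

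1. **Round.** Round $x$ and $y$ to a lattice, obtaining integer vectors $m,m'$. The rounding error contributes a softmax kernel of small scale, which PosRFs represent cheaply. It remains to represent $e^{hz}$, where $h$ is the squared lattice spacing and $z=m^\top m'$ is an integer.

2. **Truncate.** For fixed norms of $m$ and $m'$, truncated exponential features represent $e^{hz}q(hz)$. Here $q\le1$, and $q$ is exponentially close to $1$ on a window $|z|\le k$ that contains most pairs.

3. **Interpolate.** The window has only $2k+1\ll d$ points. We find a polynomial $p$ that equals $1/q$ at these points and is at most $1$ at all other integers. Its coefficients are so close to those of the constant $1$ that it has bounded positive RFs.

4. **Complete.** The remainder $e^{hz}(1-qp)$ is nonnegative, and we represent it by guessing $m'$. This is very expensive, but it costs nothing on the window, where the remainder is exactly zero.

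Interpolation on a window of typical inner products is borrowed from the non-rigidity proof of Alman & Williams (2017). Completing an approximate factorization by brute force is a device from the study of exact common information (Kumar et al., 2014; Yu & Tan, 2020). Hybrid random features (Choromanski et al., 2022) also treat different angles differently, by another mechanism.

The rounding offsets are parameters, drawn once and then fixed. They are not part of $\omega$, and the features are unbiased for every value of the offsets.

### 4.2. Signed ILRFs

If negative values are allowed, we can skip the truncation and interpolate $e^{hz}$ itself.

**Theorem 4.2.** *For every $\varepsilon\in(0,1]$ and $\bar s\ge1$ there is a constant $C_{\varepsilon,\bar s}$ such that, whenever $d\ge 2$ and $s_1\le\bar s$,*

$$\Delta^\pm\le\varepsilon J+C_{\varepsilon,\bar s}R_d .$$

### 4.3. Optimality of Positive ILRFs

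**Theorem 4.3.** *Let $P$ and $Q$ be Gaussian, in any dimension.*

*(a) All positive RFs for $K$ satisfy $\Delta\ge J$.*

*(b) Draw $L\ge e^{2(J+d)}$ queries from $P$ and $L$ keys from $Q$, all independently. Then the value $\Delta^+$ of the resulting dataset is bounded below by a function of the sample whose expectation is at least $J-2$.*

In (b) the features may depend on the entire sample. An exponential length is then necessary, because sampling one of the keys gives $\Delta^+\le\log L$ on any dataset. For features chosen before the sample is drawn, (a) bounds the expected objective for every $L$.

The proof reveals a noisy copy of $X-Y$. This cancels the interaction $x^\top y$, as in the Hubbard–Stratonovich transformation, and makes $X$ and $Y$ conditionally independent given the feature. The rest follows the mean-square-error converse for the common information of Wyner (1975) between Gaussian variables (Xu et al., 2016).

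**Corollary 4.4.** *Consider Gaussian data with $d\to\infty$ and $J/(\sqrt d\log^3d)\to\infty$. Then*

$$\Delta^+=(1+o(1))\cdot\tfrac12\log\det(\mathbf I+2\mathbf S).$$

*If in addition $s_1$ is bounded, then $\Delta^\pm=o(\Delta^+)$.*

This follows from Theorems 4.1–4.3 by letting first $d\to\infty$ and then $\varepsilon\to0$. In the same way, if $J\gg d^{2/3}\log^2d$, then Gaussian data are asymptotically the hardest among all data with the given covariances.

## 5. Variance Comparison

Let queries and keys follow $\mathcal N(0,s\mathbf I)$. This is the `normal` regime of Likhosherstov et al. (2023). The table gives the limit of $\Delta/d$ as $d\to\infty$, computed from the formulas above.

| $s$ | PosRFs: $2s$ | Best DERFs: $\psi(s)$ | Best positive RFs: $\iota(s)$ | Best signed RFs |
|---|---|---|---|---|
| 0.01 | 0.02 | 0.0193 | 0.0099 | 0 |
| 0.1 | 0.2 | 0.1522 | 0.0912 | 0 |
| 1 | 2 | 0.6896 | 0.5493 | 0 |
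| 10 | 20 | 1.6754 | 1.5223 | 0 |

At $s=1$, positive ILRFs reduce $e^\Delta$ by a factor of at least $e^{0.14d}$ relative to every DERF, for large $d$. By Theorems 3.1 and 4.1, this holds on every dataset with $\mathbf S=\mathbf I$, Gaussian or not.

Now let $s\to0$, while the standard deviation $s\sqrt d$ of the logits grows faster than $\log^3d$. Then

$$\Delta^{\rm DE}=(2+o(1))\,sd,\qquad \Delta^+=(1+o(1))\,sd .$$

On the other hand, $\Delta^+\ge J>\frac12\Delta^{\rm DE}$ for all Gaussian data. Hence the supremum of $\Delta^{\rm DE}/\Delta^+$ over Gaussian data is exactly $2$.

## 6. Conclusion

On Gaussian data, and in the worst case over data with given covariances, the optimal excess shifted log-variance of positive RFs is $\frac12\log\det(\mathbf I+2\mathbf S)$ to leading order. DERFs miss this value by a factor of up to $2$ in the exponent, and ILRFs attain it.

ILRFs locate the optimum, and we do not propose them as a practical attention mechanism. The constant $C_\varepsilon$ is large. The variance on the few pairs outside the window can far exceed that of DERFs, so we claim no gain in mean or worst-case variance. For logits of bounded variance, our results only place $\Delta^+$ between $J$ and $2J$ on Gaussian data.

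## A. Proofs

### A.1. Proof of Theorem 3.1

Write $\mathbf T=\mathbf H\mathbf G$. Taking expectations in (2) gives

$$\Delta=\sum_ic(\gamma_i)+\sum_{i,j}\gamma_is_jN_{ij}+\|\mathbf T\mu_1+\mathbf T^{-\top}\mu_2\|_\Gamma^2,\qquad N_{ij}=\mathbf H_{ij}^2+(\mathbf H^{-1})_{ji}^2 .$$

After permuting the rows of $\mathbf H$, we may assume $\gamma_1\le\dots\le\gamma_d$. For $\alpha,\beta>0$, let $\mathcal I=\{i:\gamma_i>\alpha\}$ and $\mathcal J=\{j:s_j>\beta\}$, with coordinate projections $\mathbf E$ and $\mathbf F$. These sets are a final and an initial segment, so $|\mathcal I\cap\mathcal J|=(|\mathcal I|+|\mathcal J|-d)_+$.

The matrix $\mathbf{EHFH}^{-1}\mathbf E$ acts as the identity on $\operatorname{range}\mathbf E\cap\operatorname{range}\mathbf{HF}$, a space of dimension at least $|\mathcal I\cap\mathcal J|$. Its nuclear norm is at least this dimension. Hence

$$\sum_{i\in\mathcal I,\,j\in\mathcal J}N_{ij}=\|\mathbf{EHF}\|_{\rm F}^2+\|\mathbf{FH}^{-1}\mathbf E\|_{\rm F}^2\ge2\|\mathbf{EHFH}^{-1}\mathbf E\|_*\ge2|\mathcal I\cap\mathcal J| .$$

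Integrating over $\alpha,\beta>0$ gives $\sum_{i,j}\gamma_is_jN_{ij}\ge2\sum_l\gamma_ls_l$. Therefore $\Delta\ge\sum_l\psi(s_l)$. For centered data, $\mathbf H=\mathbf I$ and $\gamma_l=\gamma(s_l)$ give equality.

The minimizer $\gamma=\gamma(s)\in(0,1)$ is the unique positive solution of $2s=(1-\gamma)/(2\gamma(1+\gamma))$, and $\psi'(s)=2\gamma$. Thus

$$\frac{\psi'(s)}{\iota'(s)}=2\gamma(1+2s)=1+\frac{2\gamma^2}{1+\gamma}\in(1,2),$$

and this ratio tends to $2$ as $s\to0$. Since $\psi(0)=\iota(0)=0$, we obtain the two inequalities, the limit of $\psi/\iota$, and the monotonicity of $\psi-\iota$. Finally,

$$\psi(s)-\iota(s)=\frac12\log\frac{(1+\gamma)^3}{2(1+\gamma+2\gamma^2)}+\frac{1-\gamma}{2(1+\gamma)},$$

and $\gamma\to0$ as $s\to\infty$. ∎

### A.2. Lemmas for the Construction

We use three rules for building RFs. The first two preserve positivity.

* **Product.** Multiplying independent RFs for $F_1$ and $F_2$ gives RFs for $F_1F_2$ with second moment $M_1M_2$. In particular, the functions $\ell$ add.
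* **Sum.** Let $F=\sum_aF_a$, and let $\pi_a>0$ be probabilities. Draw $a\sim\pi$ and use $(f_a/\pi_a,\,g_a)$. The second moment is $\sum_aM_a/\pi_a$. Below, only finitely many terms contribute at each pair.
* **Lookup.** Let $y$ range over a finite set $\mathcal V$. Draw $v\in\mathcal V$ uniformly and use $f=|\mathcal V|F(x,v)$ and $g=\mathbf 1\{y=v\}$. The second moment is $|\mathcal V|F(x,y)^2$. These RFs are positive if $F\ge0$.

**Lemma A.1 (truncation).** *Let $r,t_0,w>0$, and put $\tau=\exp\big(\frac n2\iota(r/n)+t_0+w\big)$. There is a function $q:\mathbb R\to[0,1]$ with*

$$q(t)\ge1-2e^{-w^2/(2r)}\qquad(|t|\le t_0)$$

*such that the kernel $e^{u^\top v}q(u^\top v)$ on the sphere $\|u\|^2=\|v\|^2=r$ in $\mathbb R^n$ has positive RFs with second moment at most $\tau^2e^{u^\top v}$.*

*Proof.* Put $s=r/n$ and $t=u^\top v$. For $\omega\sim\mathcal N(0,\mathbf I_n)$, define

$$\varphi(u)=(1+2s)^{n/4}\exp\Big(-\frac s2\|\omega\|^2+\sqrt{1+2s}\;\omega^\top u-\frac r2\Big).$$

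For $\theta\ge0$, let $D=1+(2+\theta)s$ and $\kappa=(1+2s)/D=1-\theta s/D$. Gaussian integration gives

$$\log\mathbb E[\varphi(u)^{1+\theta}\varphi(v)]=\frac{\theta n}2\iota(s)+\frac n2\log\kappa+\kappa r\Big(1+\theta+\frac{\theta^2}2\Big)-r\Big(1+\frac\theta2\Big)+\kappa(1+\theta)t .$$

At $\theta=0$ this equals $t$. Since $\log\kappa\le-\theta s/D$, the three middle terms sum to at most

$$\frac{\theta r}{2D}\Big[-1+(1+\theta)D-s(2+2\theta+\theta^2)\Big]=\frac{\theta^2r(1+s)}{2D}\le\frac{\theta^2r}2 .$$

Also $\kappa(1+\theta)-1=\theta(1+s)/D\in[0,\theta]$. Hence

$$e^{-t}\,\mathbb E[\varphi(u)^{1+\theta}\varphi(v)]\le\exp\Big(\frac{\theta n}2\iota(s)+\frac{\theta^2r}2+\theta|t|\Big).\tag{3}$$

Take $f=g=\varphi\,\mathbf 1\{\varphi\le\tau\}$. By orthogonal invariance, $\mathbb E[f(u)g(v)]=e^tq(t)$ for some $q(t)\in[0,1]$. Set $q(t)=1$ if $t$ is not an inner product of two points of the sphere. Since $0\le fg\le\tau^2$, the second moment is at most $\tau^2e^t$.

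For $|t|\le t_0$, a union bound, the inequality $\mathbf 1\{\varphi>\tau\}\le(\varphi/\tau)^\theta$ and (3) give

$$1-q(t)\le2\exp(\theta^2r/2-\theta w).$$

Choose $\theta=w/r$. ∎

Let $Z_a=\{m\in\mathbb Z^n:\|m\|^2=a\}$. For fixed $a,b\ge1$ and a polynomial $p(z)=\sum_ip_iz^i$, define the submultiplicative norm

$$\|p\|=\sum_i|p_i|\big(n\sqrt{ab}\big)^i .$$

**Lemma A.2 (polynomials).** *The kernel $p(m^\top m')$ on $Z_a\times Z_b$ has RFs with $|f|,|g|\le\|p\|^{1/2}$. If $\|p-1\|\le1$, it also has positive RFs with $f,g\le2$.*

*Proof.* The zero polynomial is trivial. Otherwise, draw a degree $i$ with probability $|p_i|(n\sqrt{ab})^i/\|p\|$, and draw independent uniform coordinates $l_1,\dots,l_i$. Set

$$f=\operatorname{sign}(p_i)\,\|p\|^{1/2}\prod_{j\le i}\frac{m_{l_j}}{\sqrt a},\qquad g=\|p\|^{1/2}\prod_{j\le i}\frac{m'_{l_j}}{\sqrt b}.$$

Then $\mathbb E[fg]=p(m^\top m')$, and the stated bounds hold. For the second claim, apply this to $p-1$ and use $1+\chi f$ and $1+\chi g$, where $\chi$ is an independent uniform sign. ∎

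**Lemma A.3 (lattice kernel).** *Let $h>0$ and let $k\ge1$ be an integer. For $m,m'\in\mathbb Z^n$, write*

$$z=m^\top m',\qquad r=h\|m\|\|m'\|,\qquad\Lambda=\log\big(n\|m\|^2+n\|m'\|^2+k+2\big),$$

$$\mathcal E=2h(k+|z|)+12k\Lambda+n\Lambda\,\mathbf 1\{|z|>k\}.$$

*The kernel $e^{hz}$ on $\mathbb Z^n\times\mathbb Z^n$ has RFs with $\ell\le\mathcal E$. It has positive RFs with*

$$\ell\le n\,\iota(r/n)+8\sqrt{rk\Lambda}+\mathcal E .$$

*Proof.* Split the domain into the sets $Z_a\times Z_b$, and extend RFs on each of them by zero. Apply the sum rule with weights $\pi_a\pi_b$, where $\pi_a=1/((a+1)(a+2))$ for $a\ge0$. This adds at most $4\Lambda$ to $\ell$. It therefore suffices to prove both bounds on one nonempty $Z_a\times Z_b$, with $8k\Lambda$ in place of $12k\Lambda$.

If $ab=0$, the kernel is constant and we can take $\ell=0$. Otherwise put $B=n\sqrt{ab}+k\ge2$. Note that $\Lambda\ge1$, $\log B\le\Lambda$, and $|Z_b|\le(2\sqrt b+1)^n\le e^{n\Lambda}$.

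For integers $|j|\le k$, define

$$c_j=\frac1{(k+j)!\,(k-j)!},\qquad L_j(z)=\prod_{|i|\le k,\ i\ne j}\frac{z-i}{j-i},\qquad\Pi(z)=z\prod_{|i|\le k}(z-i).$$

Each factor $z-i$ has norm at most $B$. Consequently

$$\|L_j\|\le c_jB^{2k},\qquad\|\Pi\|\le B^{2k+2},\qquad\sum_jc_j=\frac{4^k}{(2k)!}\le2 .\tag{4}$$

At an integer $z$ with $|z|>k$, we have $\Pi(z)=z^2\prod_{i=1}^k(z^2-i^2)>0$ and

$$|L_j(z)|=\frac{c_j\Pi(z)}{|z|\,|z-j|}\le c_j\Pi(z).\tag{5}$$

*Positive features.* The vectors $u=\sqrt{r/a}\,m$ and $v=\sqrt{r/b}\,m'$ have squared norm $r$ and inner product $hz$. Apply Lemma A.1 to them with

$$t_0=hk,\qquad w^2=2r\log\big(16B^{2k+2}\big)\le16\,rk\Lambda .$$

For $|j|\le k$ we get $1-q(hj)\le\frac18B^{-2k-2}$. Hence the numbers $e_j=1/q(hj)-1$ lie in $[0,\frac14B^{-2k-2}]$. Define

$$p(z)=1+\sum_{|j|\le k}e_j\big(L_j(z)-c_j\Pi(z)\big).$$

By (4), $\|p-1\|\le1$. So Lemma A.2 gives positive RFs for $p$ with second moment at most $16$, and in particular $p(z)\ge0$ on $Z_a\times Z_b$. At integers with $|z|\le k$ we have $p(z)=1/q(hz)$. At all other integers, (5) gives $p(z)\le1$.

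Now decompose

$$e^{hz}=e^{hz}q(hz)p(z)+e^{hz}\big(1-q(hz)p(z)\big).$$

By the product rule, the first term has positive RFs with second moment at most $16\tau^2e^{hz}$. The second term lies in $[0,e^{hz}]$ and vanishes for $|z|\le k$. Represent it by lookup, and combine the two terms with weights $\frac12$. The resulting positive RFs satisfy

$$e^\ell\le32\,\tau^2e^{h|z|}+2|Z_b|\,\mathbf 1\{|z|>k\}.$$

A sum of two numbers that are both at least $2$ is at most their product. Therefore

$$\ell\le\log64+n\,\iota(r/n)+2hk+2w+h|z|+n\Lambda\,\mathbf 1\{|z|>k\}.$$

This suffices, because $2w\le8\sqrt{rk\Lambda}$ and $\log64\le8k\Lambda$.

*Signed features.* Take instead $p=\sum_{|j|\le k}e^{hj}L_j$. By (4), $\|p\|\le2e^{hk}B^{2k}$. Represent $p$ by Lemma A.2 and $e^{hz}-p(z)$ by lookup, again with weights $\frac12$. The latter kernel vanishes for $|z|\le k$, and its absolute value is at most $e^{hz}+\|p\|$. With $H=2e^{h(k+|z|)}B^{2k}\ge1$, we obtain

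$$e^\ell\le2H^2+8H^2|Z_b|\,\mathbf 1\{|z|>k\}.$$

Hence $\ell\le\log40+2h(k+|z|)+4k\Lambda+n\Lambda\mathbf 1\{|z|>k\}$. This suffices, because $\log40\le4k\Lambda$. ∎

### A.3. Proof of Theorems 4.1 and 4.2

By (1), we may assume that $X$ and $Y$ are centered with covariance $\mathbf S$. For Theorem 4.1, use Theorem 3.1 to choose $\bar s=\bar s(\varepsilon)\ge1$ such that $\psi(s)\le(1+\varepsilon)\iota(s)$ for all $s>\bar s$. For Theorem 4.2, $\bar s$ is given. Put

$$\delta=\frac{\varepsilon}{11+20\bar s},\qquad k=\begin{cases}\lceil\sqrt d\,(1+\log d)\rceil&\text{for Gaussian data},\\ \lceil d^{2/3}\rceil&\text{otherwise.}\end{cases}$$

Below, $C$ denotes constants that depend only on $\varepsilon$ and $\bar s$.

**Step 1: blocks.** The kernel $K$ is a product over coordinates. By the product rule, we may treat disjoint groups of coordinates separately and add their objectives. This does not require the groups to be independent.

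On coordinates with $s_l>\bar s$, use the optimal DERFs, at cost at most $(1+\varepsilon)\iota(s_l)$ each. On coordinates with $s_l\le1/d$, use PosRFs, at total cost at most $2$. Divide the remaining coordinates into at most $C\log d$ blocks of the form

$$\{l:\ s_l>1/d,\ \ \sigma/(1+\delta)<s_l\le\sigma\},\qquad\sigma=\bar s(1+\delta)^{-i},\quad i\ge0 .$$

Fix a nonempty block of size $n$, and let $X,Y$ now denote the restrictions to it. Their covariances are at most $\sigma\mathbf I_n$.

**Step 2: rounding.** Put $\eta=\delta\sqrt\sigma$ and $h=\eta^2\le\bar s$. For offsets $\xi,\xi'\in[0,1)^n$, define coordinatewise

$$m=\lfloor x/\eta+\xi\rfloor,\qquad m'=\lfloor y/\eta+\xi'\rfloor,\qquad e=x-\eta m,\qquad e'=y-\eta m' .$$

Then $x^\top y=h\,m^\top m'+\tilde x^\top\tilde y$, where

$$\tilde x=\big(\sqrt\delta\,\eta m,\ e/\sqrt\delta\big),\qquad\tilde y=\big(e'/\sqrt\delta,\ \sqrt\delta\,y\big).$$

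For fixed offsets, $m$ and $\tilde x$ depend only on $x$, while $m'$ and $\tilde y$ depend only on $y$. The ILRFs of the block are the product of the RFs of Lemma A.3 for $e^{hm^\top m'}$ and PosRFs for $e^{\tilde x^\top\tilde y}$. They are unbiased for all $x,y\in\mathbb R^n$.

We bound their objective on average over independent uniform offsets. From now on, expectations are over $X,Y,\xi,\xi'$. Given $X$, the coordinates of $e$ are independent and centered, with variance at most $\eta^2/4$. Hence $m$ is centered and

$$h\,\mathbb E[mm^\top]\preceq\sigma'\mathbf I,\qquad\sigma'=\sigma(1+\delta^2/4)\le\tfrac54\sigma .$$

The same holds for $m'$, which is independent of $m$. In the notation of Lemma A.3, it follows that

$$\mathbb Er\le n\sigma',\qquad\mathbb Ez^2=\operatorname{tr}\big(\mathbb E[mm^\top]\,\mathbb E[m'm'^\top]\big)\le\frac{2n}{\delta^4},\qquad\lambda:=\log\mathbb Ee^{\Lambda}\le C\log d .\tag{6}$$

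The vectors $\tilde x$ and $\tilde y$ are independent and centered. So the PosRF factor costs

$$\mathbb E\|\tilde x+\tilde y\|^2\le\delta n\sigma'+\delta n\sigma+\frac{n\eta^2}{2\delta}\le3\delta n\sigma .\tag{7}$$

**Step 3: pairs outside the window.** Let $\beta=\Pr(|z|>k)$. We claim that $n\beta\le Ck$.

For general data, (6) and Chebyshev's inequality give $\beta\le Cd^{-1/3}$, which proves the claim.

For Gaussian data, $z=\sum_lm_lm'_l$ is a sum of independent centered variables. Since $|m_l|\le|X_l|/\eta+1$ and $|m_l'|\le|Y_l|/\eta+1$, each summand has subexponential norm at most $C$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives

$$\beta\le2\exp\big(-\min\{k^2/n,\,k\}/C\big)\le C/d,$$

which again proves the claim.

The inequality $u\le e^u$ gives $\Lambda\le\lambda+\log d+e^{\Lambda-\lambda}/d$. Hence

$$n\,\mathbb E[\Lambda\mathbf 1\{|z|>k\}]\le n\beta(\lambda+\log d)+1\le Ck\log d .$$

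Also $\mathbb E\Lambda\le\lambda$ and $\mathbb E|z|\le C\sqrt d\le Ck$. Therefore

$$\mathbb E\,\mathcal E\le Ck\log d .\tag{8}$$

**Step 4: summation.** Concavity of $\iota$ and (6) give

$$\mathbb E[n\,\iota(r/n)]\le n\,\iota(\sigma')\le n\,\iota(\sigma)+\tfrac14\delta n\sigma .$$

The inequality $8\sqrt{rk\Lambda}\le\delta r+16k\Lambda/\delta$ gives

$$\mathbb E\big[8\sqrt{rk\Lambda}\big]\le\tfrac54\delta n\sigma+Ck\log d .$$

Together with Lemma A.3, (7) and (8), these bounds show that positive ILRFs on the block have average objective at most

$$n\,\iota(\sigma)+5\delta n\sigma+Ck\log d .\tag{9}$$

For signed ILRFs, the same bound holds without the term $n\,\iota(\sigma)$.

For each $l$ in the block, concavity gives $\iota(\sigma)\le(1+\delta)\iota(s_l)$. Since $\iota(s)\ge s/(1+2s)$, we also have $\sigma\le2s_l\le2(1+2\bar s)\iota(s_l)$. By the choice of $\delta$, (9) is therefore at most

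$$(1+\varepsilon)\sum_{l\in\text{block}}\iota(s_l)+Ck\log d .$$

In the signed case, the factor $1+\varepsilon$ is replaced by $\varepsilon$, and no coordinate has $s_l>\bar s$.

Summing over all groups gives a total error of at most $Ck\log^2d\le CR_d$. Both theorems thus hold on average over the offsets, and hence for some fixed offsets. ∎

### A.4. Proof of Theorem 4.3

Apply (1), so that both Gaussian laws are $\mathcal N(0,\mathbf S)$. Let $X\sim P'$ and $Y\sim Q'$ be independent. In (a), $P'$ and $Q'$ are these Gaussian laws. In (b), they are the empirical laws of a fixed sample. In both cases $\mathbf S$ and $J$ refer to the Gaussian laws. We write $I(\cdot\,;\cdot)$ for mutual information and $\mathrm{KL}$ for relative entropy.

**Step 1: the objective bounds an information.** Let $\langle\nu,f,g\rangle$ be positive RFs with $\Delta<\infty$. By positivity and unbiasedness,

$$Z_{x,y}(\omega)=f(\omega,x)\,g(\omega,y)\,e^{-x^\top y}$$

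is a probability density with respect to $\nu$. Given $X$ and $Y$, draw $W$ from $Z_{X,Y}\,\nu$. Jensen's inequality under this measure gives

$$I(X,Y;W)\le\mathbb E\int Z_{X,Y}\log Z_{X,Y}\,d\nu\le\mathbb E\log\int Z_{X,Y}^2\,d\nu=\Delta .$$

**Step 2: decoupling.** Let $V=X-Y+N$, where $N\sim\mathcal N(0,\mathbf I)$ is independent of everything else, and put $U=(W,V)$. The density of $(X,Y,W,V)$ with respect to $P'\otimes Q'\otimes\nu\otimes\mathcal N(0,\mathbf I)$ is

$$\Big[f(\omega,x)\,e^{v^\top x-\|x\|^2/2}\Big]\Big[g(\omega,y)\,e^{-v^\top y-\|y\|^2/2}\Big].$$

The term $x^\top y$ has cancelled, so $X$ and $Y$ are independent given $U$.

Since $X$ and $Y$ are independent, and $W$ and $V$ are independent given $(X,Y)$,

$$I(X;U)+I(Y;U)\le I(X,Y;U)\le I(X,Y;W)+I(X,Y;V)\le\Delta+A_1,\tag{10}$$

where

$$A_1=\mathbb E\,\mathrm{KL}\big(\mathcal N(X-Y,\mathbf I)\,\big\|\,\mathcal N(0,\mathbf I+2\mathbf S)\big).$$

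Put $\mathbf D=\mathbf S(\mathbf I+2\mathbf S)^{-1}$, $\hat X=\mathbb E[X\mid U]$ and $\hat Y=\mathbb E[Y\mid U]$. Conditional independence and the optimality of conditional expectation give

$$\begin{aligned}\mathbb E\|X-\hat X\|_{\mathbf D^{-1}}^2+\mathbb E\|Y-\hat Y\|_{\mathbf D^{-1}}^2&=\mathbb E\big\|X-Y-\mathbb E[X-Y\mid U]\big\|_{\mathbf D^{-1}}^2\\&\le\mathbb E\|X-Y-2\mathbf DV\|_{\mathbf D^{-1}}^2=:A_2 .\end{aligned}\tag{11}$$

**Step 3: accurate estimation requires information.** Let $\rho(x)=\|x\|_{\mathbf S^{-1}}^2$ in (a), and $\rho(x)=\min\{\|x\|_{\mathbf S^{-1}}^2,2d\}$ in (b). For $u\in\mathbb R^d$, define

$$\phi_u(x)=\exp\Big(J+\tfrac12\rho(x)-\tfrac12\|x-u\|_{\mathbf D^{-1}}^2\Big),\qquad\Phi(P')=\sup_u\int\phi_u\,dP' .$$

The Donsker–Varadhan inequality states that $\mathrm{KL}(\alpha\|P')\ge\int\log\phi\,d\alpha-\log\int\phi\,dP'$. Apply it with $\alpha$ the law of $X$ given $U$ and $\phi=\phi_{\hat X}$, and average over $U$:

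$$I(X;U)\ge J+\tfrac12\mathbb E\rho(X)-\tfrac12\mathbb E\|X-\hat X\|_{\mathbf D^{-1}}^2-\log\Phi(P').$$

Adding the same bound for $Y$ and using (10) and (11), we obtain

$$\Delta\ge2J-A_1-\tfrac12A_2+\tfrac12\mathbb E[\rho(X)+\rho(Y)]-\log\Phi(P')-\log\Phi(Q').\tag{12}$$

The right-hand side does not depend on the features.

**Part (a).** Here $X-Y\sim\mathcal N(0,2\mathbf S)$, so $A_1=J$. The vector $X-Y-2\mathbf DV$ has covariance $2\mathbf D$, so $A_2=2d$. Also $\mathbb E\rho(X)=\mathbb E\rho(Y)=d$. Finally, $\phi_u$ is the density of $\mathcal N(u,\mathbf D)$ with respect to $\mathcal N(0,\mathbf S)$, so $\Phi(P')=\Phi(Q')=1$. Thus (12) reads $\Delta\ge J$.

**Part (b).** We average the right-hand side of (12) over the sample. A uniformly chosen query–key pair then has the Gaussian law of part (a), so $A_1$ and $A_2$ have means $J$ and $2d$. For a chi-squared variable $\chi_d^2$,

$$\mathbb E(\chi_d^2-2d)_+\le\frac{\mathbb E(\chi_d^2-d)^2}{4d}=\frac12 .$$

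Hence the term containing $\rho$ has mean at least $d-\frac12$.

It remains to bound $\Phi$. The Gaussian mean of each $\phi_u$ is at most $1$. For $\zeta\sim\mathcal N(0,\mathbf D^{-1})$,

$$\phi_u(x)=\mathbb E_\zeta\big[e^{-i\zeta^\top u}\,b_\zeta(x)\big],\qquad b_\zeta(x)=e^{J+\rho(x)/2+i\zeta^\top x},\qquad|b_\zeta|\le e^{J+d}.$$

Writing $x^{(1)},\dots,x^{(L)}$ for the sampled queries, we therefore have

$$\Phi(P')\le1+\mathbb E_\zeta\Big|\frac1L\sum_{j=1}^Lb_\zeta(x^{(j)})-\int b_\zeta\,d\mathcal N(0,\mathbf S)\Big| .$$

For each $\zeta$, the deviation has mean at most $e^{J+d}/\sqrt L\le1$. By Jensen's inequality, $\log\Phi(P')$ has mean at most $\log2$, and the same holds for $Q'$. The right-hand side of (12) thus has mean at least $J-\frac12-2\log2>J-2$. ∎
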